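# Bayesian data fusion with undisclosed priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that update a common prior with private data can be fused exactly, provided that the fusion node divides out the surplus copies of the prior. We ask what can be achieved when the node knows the observation model but receives only the local posteriors. For every regular parametric model, we determine the limit, as the number of agents grows, of the local minimax Kullback–Leibler divergence between the centralized and the fused posterior. It equals $\frac12\log(\det I/\det B)$, where $I$ is the Fisher information and $B$ is the part of it that no change of prior can imitate. We construct a rule that attains this value. We also characterize the models in which the value is infinite or the parameter cannot be learned: in both cases the cause is a Gaussian measurement, continuous or discrete. The value is zero for logistic and Student regression, and it never increases when the data are split into smaller local sets. In linear regression with $d$ Gaussian features, an agent whose prior is undisclosed is worth at most $d+1$ samples.

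## I. Introduction and related works

In distributed data fusion, several agents observe a common process and send summaries to a node that combines them. When the summaries are posterior distributions, each contains a copy of the prior. Exact Bayesian fusion removes all copies but one [1]. This correction underlies the Bayesian committee machine [2], Bayesian federated inference [3], and recent multi-robot schemes based on evidence increments [4]. All of them require the prior to be known to the node or removed by the agents.

Wu, Imbiriba, Elvira and Closas [5] studied what happens when the correction is omitted. They compared the exact rule, based on conditionally independent likelihoods (CIL), with the product rule, based on conditionally independent posteriors (CIP). They proved that the divergence between the two grows with the number $M$ of agents. Their motivation was that the node often does not know which prior was used. In that situation CIL is unavailable, and their analysis leaves open how closely any available rule can approach it.

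Two lines of work treat related questions. Covariance intersection [6] and inverse covariance intersection [7] guard against unknown common information. They aim at conservative error bounds and do not try to recover the centralized posterior. In forecast aggregation, the node knows neither the prior nor the observation model. The state then cannot always be identified, even from infinitely many posteriors [8], and in the worst case no rule asymptotically improves on a constant forecast [9]. The structures that remain identifiable are characterized in [10], and nearly tight regret bounds for two agents appear in [11]. In engineering, however, the sensor model is commonly known, whereas the prior reflects a history that the node has not seen.

This paper solves that case in the limit of many agents. We obtain the exact minimax divergence from CIL for every regular model, with no parametric assumption on the prior. To our knowledge, neither this value nor the conditions for its finiteness were known. The value is finite unless the model contains a fixed Gaussian sensor that carries all the information in some direction. By comparison, the divergence of CIP is at least of order $M$ wherever the prior has nonzero slope.

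Several tools are classical. Projecting a score off a nuisance space is the basis of semiparametric efficiency theory [12, Ch. 25]. Our prior scores are, up to sign, logarithmic derivatives of measures [13]. Efficient estimation from empirical characteristic functions goes back to [14]. The monotonicity proof adapts the argument for the Fisher information of sums [15], [16]. The step that joins these tools is Lemma 2. It shows that the characteristic function of the *centered* log-posteriors captures exactly the information that a prior cannot imitate.

Section II describes the fusion rules. Section III solves a Gaussian problem for finite $M$. Section IV states the general results, and Section V evaluates them for regression and classification. Section VI concludes. Proofs are in the appendices.

## II. Bayesian data fusion schemes

The agents hold datasets $\mathcal D_1,\dots,\mathcal D_M$, which are i.i.d. with law $P_\theta$ and density $p(x|\theta)$ with respect to a $\sigma$-finite measure $dx$. We write $\theta$ for the true parameter and $t$ for the argument of a posterior.

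Except in Section III, the model is assumed *regular*, in the following sense.

- The set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior.
- The density $p(x|t)$ is positive and $C^3$ in $t$ near $\Theta$.
- The map $t\mapsto P_t$ is injective, and the Fisher information $I(t)$ is positive definite.
- With $W(x)=1+\max_{t\in\Theta,\,1\le j\le3}|\nabla^j\log p(x|t)|$,
$$\int W(x)^4\max_{t\in\Theta}p(x|t)\,dx<\infty. \tag{1}$$

Let $\mathcal E$ be the separable Banach space of $C^1$ functions on $\Theta$ modulo constants, with norm $\|f\|=\max|\nabla f|$ and dual $\mathcal E^*$. The shared prior is proportional to $e^g$, with $g\in\mathcal E$. Write $L_m=\log p(\mathcal D_m|\cdot)\in\mathcal E$. Sending the $m$-th local posterior is equivalent to sending the *report*
$$Y_m=L_m+g .$$

**Table I. Notation.**

| Notation | Definition |
|---|---|
| $L$, $L^\circ=L-\mathbb E_\theta L$ | Log-likelihood of one agent and its centered version |
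| $S=\nabla L(\theta)$, $I=\mathbb E_\theta SS^\top$ | Score and Fisher information of one agent |
| $H$, $B=I-H$ | Hidden and blind information (Section IV) |
| $C$ | Price of the undisclosed prior (Section IV) |
| $n$ | Number of samples per agent |

**CIL fusion rule.** The centralized posterior is
$$p(t|\mathcal D)\propto\exp\Big(\sum_mY_m(t)-(M-1)g(t)\Big).$$

**CIP fusion rule.** The product rule is proportional to $\exp\sum_mY_m(t)$. Up to a constant, its exponent divided by $M$ converges uniformly to $g(t)-\mathrm{KL}(P_\theta\|P_t)$. If $\theta$ is interior and $\nabla g(\theta)\ne0$, this limit is not maximal at $\theta$. A small ball around $\theta$ then has exponentially small mass under CIP, while its mass under CIL tends to one. The divergence is therefore at least of order $M$. The same holds for CIL computed with a guessed log-prior whose gradient at $\theta$ is wrong.

**Blind fusion rules.** A *blind rule* is a measurable map from $(Y_1,\dots,Y_M)$ to a probability density $q$ on $\mathbb R^d$. It may depend on the model but not on $g$. Its risk is
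$$\mathcal R_M(q;\theta,g)=\mathbb E_\theta\,\mathrm{KL}\big(p(\cdot|\mathcal D)\,\|\,q\big).$$

## III. Fusion of Gaussian estimators

The mechanism is visible in the linear model of [5]. Let $\Theta=\mathbb R^d$ and $y_m\sim\mathcal N(X_m\theta,R_m)$. The designs are fixed and may differ between agents, with $J_m=X_m^\top R_m^{-1}X_m\succ0$. The prior is $\mathcal N(\theta_0,C_0)$, with $C_0$ known and $\theta_0$ undisclosed.

Put $b=C_0^{-1}\theta_0$. A local posterior $\mathcal N(\theta_m,C_m)$ reveals
$$\eta_m=C_m^{-1}\theta_m\sim\mathcal N(J_m\theta+b,\,J_m).$$

**CIL fusion rule.** The centralized posterior is $\mathcal N(\mu(b),\Lambda^{-1})$, where
$$\Lambda=C_0^{-1}+\sum_mJ_m,\qquad \mu(b)=\Lambda^{-1}\Big(\sum_m\eta_m-(M-1)b\Big).$$

**Blind fusion rule.** The prior is the intercept in a regression of $\eta_m$ on $J_m$. Let $\hat b$ be its generalized least squares estimate. Define the arithmetic and harmonic means
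$$A_M=\frac1M\sum_mJ_m,\qquad H_M=\Big(\frac1M\sum_mJ_m^{-1}\Big)^{-1}.$$

**Proposition 1.** *Let $M\ge2$. If $A_M-H_M\succ0$, put $V=M^{-1}(H_M^{-1}-A_M^{-1})^{-1}$. Then the rule*
$$q=\mathcal N\big(\mu(\hat b),\ \Lambda^{-1}+(M-1)^2\Lambda^{-1}V\Lambda^{-1}\big)$$
*is minimax over $(\theta,\theta_0)\in\mathbb R^{2d}$, with constant risk*
$$\tfrac12\log\det\big(\mathrm{Id}+(M-1)^2\Lambda^{-1}V\big). \tag{2}$$
*If $A_M-H_M$ is singular, the minimax risk is infinite.*

*Proof.* See Appendix A. ∎

If $A_M\to A$ and $H_M\to H$ with $A\succ H\succ0$, then (2) tends to $\frac12\log(\det A/\det(A-H))$. Thus differences between the agents' designs keep the risk bounded. The next section finds the counterpart of the harmonic mean for an arbitrary model and a completely unknown prior.

## IV. Convergence analysis of blind fusion strategies

A change of prior translates the law of the reports, so we consider the scores of translations. A real function $\beta$ of $L$ with $\mathbb E_\theta\beta^2<\infty$ is a *prior score with direction* $h\in\mathcal E$ if
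$$\mathbb E_\theta\big[\beta e^{i\xi(L)}\big]=i\,\xi(h)\,\mathbb E_\theta\big[e^{i\xi(L)}\big]\qquad\text{for all }\xi\in\mathcal E^*. \tag{3}$$
Evaluating and differentiating at $\xi=0$ gives $\mathbb E_\theta\beta=0$ and $h=\mathbb E_\theta[\beta L]$. Hence the prior scores form a closed subspace $\mathcal T_\theta$ of $L^2(P_\theta)$. By uniqueness of Fourier transforms, $h$ determines $\beta$.

Let $\Pi$ be the orthogonal projection onto $\mathcal T_\theta$. The *hidden information*, the *blind information* and the *price* are
$$H(\theta)=\mathrm{Cov}_\theta(\Pi S),\qquad B(\theta)=I(\theta)-H(\theta),\qquad C(\theta)=\frac12\log\frac{\det I(\theta)}{\det B(\theta)}\in[0,\infty].$$
Since $\mathbb E_\theta[\beta S]=\nabla h(\theta)$,
$$v^\top Hv=\max_{\beta\in\mathcal T_\theta}\big\{2\,v\cdot\nabla h(\theta)-\mathbb E_\theta\beta^2\big\}. \tag{4}$$

Two distinct parameters are *confusable* if the centered log-likelihood $L^\circ$ has the same law under both.

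**Theorem 1.** *Let $g_0\in\mathcal E$, and let $\rho_M$ satisfy $\rho_M\sqrt M\to\infty$ and $\rho_M/\sqrt M\to0$.*

*(a) For an interior point $\theta$, define*
$$\mathcal V_M(\delta)=\inf_{q\ \mathrm{blind}}\ \sup\big\{\mathcal R_M(q;\theta',g):\ |\theta'-\theta|\le\delta,\ \|g-g_0\|\le\rho_M\big\}.$$
*Then*
$$\lim_{\delta\downarrow0}\liminf_{M\to\infty}\mathcal V_M(\delta)=\lim_{\delta\downarrow0}\limsup_{M\to\infty}\mathcal V_M(\delta)=C(\theta).$$

*(b) Let $K$ be a compact subset of the interior of $\Theta$, with $B\succ0$ on $K$ and no confusable pair in $K$. There is a single sequence of blind rules $q_M$ such that, whenever $\theta_M\to\theta$ in $K$,*
$$\limsup_{M\to\infty}\ \sup_{\|g-g_0\|\le\rho_M}\mathcal R_M(q_M;\theta_M,g)\le C(\theta).$$
*These rules output Gaussian densities and use only the differences $Y_m-\bar Y$, where $\bar Y$ is the average report.*

*Proof.* Appendix B contains auxiliary results. The upper and lower bounds are in Appendices C and D. ∎

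**Theorem 2.**

*(a) An estimator based on the reports that is consistent for all $\theta$ and all $g$ exists if and only if no two parameters are confusable.*

*(b) Let $\theta\neq\theta'$ and write $[f]=f(\theta')-f(\theta)$. The two points are confusable if and only if $L=Zh+R$, where $h\in\mathcal E$ is fixed, $[h]>0$, and $Z$ is an integer-valued statistic with*
$$P_\theta(Z=k\mid R)\propto\exp\big(-\tfrac12k(k+1)[h]-k[R]\big),\qquad k\in\mathbb Z. \tag{5}$$
*In that case $[L]$ is unbounded above and below, and*
$$\log\big(1+\chi^2(P_{\theta'}\|P_\theta)\big)=\mathrm{KL}(P_{\theta'}\|P_\theta)+\mathrm{KL}(P_\theta\|P_{\theta'}). \tag{6}$$

*(c) $C(\theta)=\infty$ if and only if $L=Zh+R$, where $h\in\mathcal E$ is fixed, $Z=v\cdot S$ for some $v$, and under $P_\theta$ the variable $Z$ is standard normal and independent of $R$.*

*Proof.* See Appendix E. ∎

**Theorem 3.** *Suppose that each agent holds $n$ i.i.d. samples from a regular model, and let $C_n$ be the resulting price. Then $C_n(\theta)\le C_{n+1}(\theta)$.*

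*Proof.* See Appendix F. ∎

Theorem 1 shows that approximate knowledge of the prior does not reduce the price. The limit is the same for all uncertainty radii between the orders $M^{-1/2}$ and $M^{1/2}$.

Theorem 2 identifies both ways in which blind fusion can fail. In part (c), normalize $h(\theta)=R(\theta)=0$. The likelihood ratio $e^{Zh(t)}e^{R(t)}$ factorizes, so under every $P_t$ we have $Z\sim\mathcal N(h(t),1)$, independently of $R$. Also $v\cdot\nabla h(\theta)=1$. Thus the model contains a fixed sensor with additive Gaussian noise, and this sensor supplies all the information in the direction $v$. In part (b), all the evidence between $\theta$ and $\theta'$ lies in a conditionally discrete Gaussian variable. Identity (6) gives a simple way to exclude this case.

Theorem 3 runs opposite to the monotonicity in [5]. Dividing a dataset among more agents makes CIP worse. In the many-agent limit, it can only help the best blind rule.

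## V. Applications

The corollaries below are proved in Appendix G. Features are part of the local data, and the node knows their law.

### A. Distributed estimation of linear models

**Corollary 1.** *Let each agent observe $n$ independent pairs with $x\sim\mathcal N(0,\Sigma)$, $\Sigma\succ0$, and $y|x\sim\mathcal N(x\cdot\theta,\sigma^2)$. No two parameters are confusable, and*
$$B=\min\{n,d+1\}\,\frac{\Sigma}{\sigma^2},\qquad C=\frac d2\log\max\Big\{1,\frac n{d+1}\Big\}.$$

The price therefore has a sharp threshold. With at most $d+1$ samples per agent, CIL can be recovered with vanishing divergence. Further samples add no blind information.

### B. Distributed classification and robust regression

**Corollary 2.** *Suppose that $L$ lies in a Borel subset of $\mathcal E$ that meets every affine line in a countable set. Then $C\equiv0$. This holds for every model with countable sample space. It also holds, for every $n$, for logistic regression and for linear regression with Student noise of known scale and degrees of freedom, when the features are bounded and span $\mathbb R^d$. These two regression models have no confusable pairs.*

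For these two models, Theorem 1(b) gives a blind rule whose expected divergence from CIL tends to zero, uniformly on compact interior sets.

Zero price does not by itself exclude confusion. The family $p(x|t)\propto e^{tx-x^2/2}$ on $\mathbb Z$ has $C\equiv0$, although $t$ and $t+1$ are confusable.

### C. Exponential families

**Corollary 3.** *Let $d=1$ and $L(t)=tT-A(t)$. Let $\mathcal J=\int f'^2/f$ be the Fisher information for location of the density $f$ of $T$ under $P_\theta$, with $\mathcal J=\infty$ if $T$ has no absolutely continuous density. Then*
$$B=\mathrm{Var}_\theta(T)-1/\mathcal J.$$

The blind information is thus the deficit in the Cramér–Rao inequality for the location of $T$. For $n$ exponential lifetimes with rate $\theta$, we have $\mathrm{Var}\,T=n/\theta^2$ and $1/\mathcal J=(n-2)_+/\theta^2$. Hence $C=\frac12\log\max\{1,n/2\}$.

More generally, let $T$ be a sum of $n$ i.i.d. terms with finite fourth moment and skewness $\kappa$, and suppose that $\mathcal J<\infty$ for some $n$. By [17, eq. (1.5)], $\mathcal J\,\mathrm{Var}\,T=1+\kappa^2/(2n)+o(1/n)$. As $n\to\infty$, the blind information of an agent therefore tends to the Fisher information of $\kappa^2/2$ samples.

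## VI. Conclusions

A node that knows the observation model can usually correct for a shared prior without being told what it is. The remaining divergence from the centralized posterior is $\frac12\log(\det I/\det B)$. It vanishes in several standard models, and it is infinite only in the presence of a fixed Gaussian sensor.

The general results assume exact reports and let $M$ grow with $d$ and $n$ fixed. They give no rate of convergence to $C$, and we make no claim about the computational cost of the optimal rule. Quantized reports and partly unknown observation models remain open.

## Appendix A. Blind fusion under Gaussian distributions

The information matrix for $(\theta,b)$ is
$$M\begin{pmatrix}A_M&\mathrm{Id}\\ \mathrm{Id}&H_M^{-1}\end{pmatrix}.$$
It is invertible exactly when $A_M\succ H_M$, and then $\hat b-b\sim\mathcal N(0,V)$. Hence $\mu(\hat b)-\mu(b)$ is centered with covariance $(M-1)^2\Lambda^{-1}V\Lambda^{-1}$. The formula for the divergence between Gaussians gives (2).

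For the lower bound, draw $(\theta,b)$ from $\mathcal N(0,\tau^2\mathrm{Id})$. Given the reports, $b$ is Gaussian with a nonrandom covariance $V_\tau$. The average divergence is minimized by the conditional mixture of the densities $\mathcal N(\mu(b),\Lambda^{-1})$. This mixture is Gaussian, and its Bayes risk is (2) with $V_\tau$ in place of $V$.

Let $\tau\to\infty$. In the invertible case, $V_\tau\to V$. Otherwise $V_\tau$ is unbounded, because $A_M\succ0$ forces every null vector of the information matrix to have a nonzero $b$-component. ∎

## Appendix B. Auxiliary results

Condition (1) justifies differentiation under the expectations below and makes them continuous in the parameter. It also shows that an average of $M$ centered i.i.d. variables, each bounded by a multiple of $W$, has fourth moment $O(M^{-2})$ uniformly in $\theta$.

**Lemma 1.** *Let $\beta$ be a prior score with direction $h$.*

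*(i) Suppose that $\xi_0\in\mathcal E^*$ satisfies $\xi_0(h)=1$. Put $r=\xi_0(L)$ and $\omega=L-rh$. Given $\omega$, the variable $r$ has an absolutely continuous density $f_\omega$ with $f_\omega'=-\beta f_\omega$.*

*(ii) For interior $\theta$ and $z\in\mathbb R^d$, the law of $L+\varepsilon h$ under $P_{\theta+\varepsilon z}$ is differentiable in quadratic mean at $\varepsilon=0$, with score $z\cdot S+\beta$.*

*Proof.* (i) Apply (3) to the functional $L\mapsto ar+\zeta(\omega)$, where $a\in\mathbb R$ and $\zeta\in\mathcal E^*$. Its value at $h$ is $a$. Since $\zeta$ is arbitrary,
$$\mathbb E_\theta[(\beta-ia)e^{iar}\mid\omega]=0.$$
Almost surely this holds for all rational $a$, and hence for all $a$. It says that the conditional law $\mu_\omega$ has distributional derivative $-\beta\mu_\omega$, which is a finite measure. Therefore $\mu_\omega$ has a density, whose derivative is the integrable function $-\beta f_\omega$.

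(ii) By (1) and dominated convergence, $e_\varepsilon=\exp\frac12(L(\theta+\varepsilon z)-L(\theta))$ satisfies $(e_\varepsilon-1)/\varepsilon\to z\cdot S/2$ in $L^2(P_\theta)$. This settles the case $h=0$, in which $\beta=0$.

For $h\ne0$, let $\psi(r,\omega)=\sqrt{f_\omega(r)}$, an element of $L^2(dr\otimes\mathrm{law}(\omega))$. Differentiating $\sqrt{f_\omega+a}$ and letting $a\downarrow0$ shows that $\psi$ has weak derivative $-\beta\psi/2\in L^2$ in $r$. Let $\tau_\varepsilon\psi(r,\omega)=\psi(r-\varepsilon,\omega)$. These translations are unitary and strongly continuous. The law in question has root density $\tau_\varepsilon(e_\varepsilon\psi)$, and in $L^2$
$$\frac{\tau_\varepsilon(e_\varepsilon\psi)-\psi}{\varepsilon}=\tau_\varepsilon\frac{(e_\varepsilon-1)\psi}{\varepsilon}+\frac{\tau_\varepsilon\psi-\psi}{\varepsilon}\longrightarrow\tfrac12(z\cdot S+\beta)\psi .\qquad∎$$

Since $\mathcal E$ is separable, we can fix $\xi_1,\xi_2,\ldots\in\mathcal E^*$ such that every $\xi\in\mathcal E^*$ is the pointwise limit of a bounded sequence drawn from them. Define
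$$\Phi_\xi(\theta)=\mathbb E_\theta e^{i\xi(L^\circ)},\qquad u_\xi=e^{i\xi(L^\circ)}-\Phi_\xi(\theta)-i\xi(L^\circ)\Phi_\xi(\theta).$$
Two distinct points are confusable exactly when every $\Phi_{\xi_j}$ agrees at them.

**Lemma 2.** *We have $\nabla\Phi_\xi(\theta)=\mathbb E_\theta[Su_\xi]$. Among centered square-integrable functions of $L$, the real and imaginary parts of the $u_{\xi_j}$ span a dense subspace of $\mathcal T_\theta^\perp$.*

*Proof.* For the first claim, differentiate $\Phi_\xi(\theta)=e^{-i\mathbb E_\theta\xi(L)}\,\mathbb E_\theta e^{i\xi(L)}$ and use $\mathbb E_\theta S=0$. For the second, let $\beta$ be real and centered, and put $h=\mathbb E_\theta[\beta L]$. Then
$$\mathbb E_\theta[\beta u_\xi]=\mathbb E_\theta[\beta e^{i\xi(L^\circ)}]-i\xi(h)\Phi_\xi(\theta).$$
By dominated convergence, this vanishes for all $\xi_j$ if and only if it vanishes for all $\xi$. That is condition (3). ∎

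The last lemma is a Bernstein–von Mises theorem with convergence of the expectations that we need.

**Lemma 3.** *Let the data come from $P_{\theta_M}$, where $\theta_M$ tends to an interior point $\theta$, and let $\|g_M\|=o(\sqrt M)$. Let $p_M$ be the CIL density of $z=\sqrt M(t-\theta_M)$. Put $s_M=M^{-1/2}\sum_m\nabla L_m(\theta_M)$ and $I=I(\theta)$. Then*
$$\mathbb E\int(1+|z|^2)\,\big|p_M-\mathcal N(I^{-1}s_M,I^{-1})\big|\,dz\to0,$$
$$\mathbb E\int p_M\log p_M\to-\tfrac12\log\det(2\pi eI^{-1}).$$

*Proof.* Let $\ell_M(z)=\sum_m(L_m(t)-L_m(\theta_M))$, and let $\bar W$ be the average of the $W(\mathcal D_m)$. Let $G_M$ be the event that $\bar W\le\mathbb EW+1$ and that the following averages lie within $\varepsilon$ of their means:

- the averages of $\nabla L_m(\theta_M)$ and of $\nabla^2L_m(\theta_M)$;
- the average of $L_m(t)-L_m(\theta_M)$, for each $t$ in a finite $\varepsilon$-net of $\Theta$.

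The fourth-moment bound gives $P(G_M^c)=O(M^{-2})$. For small fixed $\varepsilon$, there is $c>0$ such that on $G_M$
$$-|z|^2/c\le\ell_M(z)-s_M\cdot z\le-c|z|^2\qquad(t\in\Theta).$$
The lower bound follows from the bound on $\bar W$. Taylor's theorem gives the upper bound for $|t-\theta_M|\le\delta$, with $\delta$ independent of small $\varepsilon$. For the remaining $t$, the middle term is at most $M(-\mathrm{KL}(P_{\theta_M}\|P_t)+O(\varepsilon))$, and this divergence is bounded away from zero by compactness.

The prior changes the exponent by at most $o(1)|z|$. Jensen's inequality on the unit ball bounds the normalizing integral below by a constant. Thus, on $G_M$ and for large $M$,
$$p_M(z)\le c'\exp\big((1+|s_M|)|z|-c|z|^2\big). \tag{7}$$
Splitting at $|z|=2(1+|s_M|)/c$ gives $\int|z|^2p_M=O(1+|s_M|^2)$. The same bound holds for $|\int p_M\log p_M|$, by (7) in one direction and the maximum entropy property of the Gaussian in the other. These bounds are uniformly integrable, because $s_M$ is bounded in $L^4$.

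On $G_M^c$, both integrals are $O(M\bar W)$. By Hölder's inequality, this event contributes $O(M^{-1/2})$ to their expectations.

Finally, $\ell_M(z)=s_M\cdot z-\frac12z^\top Iz+o_P(1)$ uniformly on bounded sets. Together with (7) and the tightness of $s_M$, this gives convergence in probability of both integrals in the statement. Uniform integrability completes the proof. ∎

## Appendix C. Proof of Theorem 1: upper bound

*Finitely many features.* Let $F(\theta)$ and $u$ be the vectors in $\mathbb R^{2k}$ formed by the real and imaginary parts of $\Phi_{\xi_j}(\theta)$ and of $u_{\xi_j}$, for $j\le k$. Put $\Omega=\mathrm{Cov}_\theta(u)$. By Lemma 2, the Jacobian of $F$ is $\dot F=\mathbb E_\theta[uS^\top]$. Define
$$B_k=\dot F^\top(\Omega+k^{-1}\mathrm{Id})^{-1}\dot F,\qquad C_k=\tfrac12\log(\det I/\det B_k).$$
The matrix $B_k$ is continuous in $\theta$, and
$$v^\top B_kv=\max_w\big\{2\mathbb E_\theta[(w\cdot u)(v\cdot S)]-\mathbb E_\theta(w\cdot u)^2-|w|^2/k\big\}.$$
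By Lemma 2, this increases with $k$ to $\mathbb E_\theta(v\cdot S-v\cdot\Pi S)^2=v^\top Bv$. Hence $C_k\downarrow C$.

Let $K$ be as in (b). The open sets $\{B_k\succ0\}$ increase and cover $K$, so one of them contains $K$. For that $k$, the Jacobian $\dot F$ is injective on $K$. By uniform continuity of $\dot F$, there is $c>0$ with
$$|F(t)-F(t')|\ge c|t-t'| \tag{8}$$
for all pairs in $K$ closer than some fixed distance. The remaining pairs form a compact set, and each is separated by some $\Phi_{\xi_j}$. Hence, for every large $k$, (8) holds on all of $K$ with some $c>0$.

*The rule.* Fix such a $k$. Let $\hat F$ collect the real and imaginary parts of
$$\frac1M\sum_m e^{i\xi_j(Y_m-\bar Y)},\qquad j\le k. \tag{9}$$
Let $\check\theta$ be a measurable minimizer of $|\hat F-F(t)|$ over $K$. With $G=B_k^{-1}\dot F^\top(\Omega+k^{-1}\mathrm{Id})^{-1}$, set
$$\tilde\theta=\check\theta+G(\check\theta)\big(\hat F-F(\check\theta)\big),\qquad q^{(k)}=\mathcal N\big(\tilde\theta,\ (MB_k(\check\theta))^{-1}\big).$$
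Note that $G\dot F=\mathrm{Id}$ and $G\Omega G^\top\preceq B_k^{-1}$.

*Its risk.* Let $\theta_M\to\theta$ in $K$ and $\|g_M-g_0\|\le\rho_M$. The prior cancels in (9), which equals
$$e^{-i\xi_j(\bar L^\circ)}\cdot\frac1M\sum_me^{i\xi_j(L_m^\circ)}.$$
Hence $\sqrt M(\hat F-F(\theta_M))$ is bounded in $L^4$. Expanding the first factor shows that it equals $M^{-1/2}\sum_mu(L_m)+o_P(1)$, with $u$ taken at $\theta_M$.

By (8), $|\check\theta-\theta_M|\le2|\hat F-F(\theta_M)|/c$. Therefore $\tilde z=\sqrt M(\tilde\theta-\theta_M)$ is bounded in $L^4$. Expanding $F$ and using $G\dot F=\mathrm{Id}$ gives
$$\tilde z=G(\theta)\,M^{-1/2}\sum_mu(L_m)+o_P(1).$$
By the $L^4$ bounds, the remainder tends to zero in $L^2$. Since $\mathbb E_\theta[GuS^\top]=\mathrm{Id}$, Lemma 3 yields
$$\mathbb E\int(z-\tilde z)(z-\tilde z)^\top p_M\,dz\to I^{-1}+\mathrm{Cov}_\theta(I^{-1}S-Gu)=G\Omega G^\top .$$
These integrals are uniformly integrable, and $B_k(\check\theta)\to B_k(\theta)$ boundedly in probability. The entropy limit in Lemma 3 now gives
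$$\mathcal R_M(q^{(k)};\theta_M,g_M)\to C_k(\theta)-\frac d2+\frac12\mathrm{tr}(B_kG\Omega G^\top)\le C_k(\theta).$$
The same argument applies along subsequences. By compactness of $K$ and continuity of $C_k$,
$$\epsilon_{k,M}:=\sup_{t\in K,\ \|g-g_0\|\le\rho_M}\big(\mathcal R_M(q^{(k)};t,g)-C_k(t)\big)_+\to0. \tag{10}$$

*Conclusion.* Choose $k(M)\to\infty$ so slowly that $\epsilon_{k(M),M}\to0$, and put $q_M=q^{(k(M))}$. For every fixed large $k$, eventually $C_{k(M)}(\theta_M)\le C_k(\theta_M)$, and $C_k(\theta_M)\to C_k(\theta)$. Letting $k\to\infty$ proves (b).

For the upper bound in (a), we may assume $B(\theta)\succ0$. Then $B_k(\theta)\succ0$ for some $k$. On a small closed ball $K$ around $\theta$, we have $B_k\succ0$ and $F$ injective, so this ball satisfies the hypotheses of (b). Apply (10), let $\delta\downarrow0$, and then let $k\to\infty$. ∎

## Appendix D. Proof of Theorem 1: lower bound

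After a linear change of parameter, assume $I(\theta)=\mathrm{Id}$. The eigenvalues $\lambda_j$ of $H=H(\theta)$ then lie in $[0,1]$, and $C(\theta)=-\frac12\sum_j\log(1-\lambda_j)$.

*A least favorable family.* For $w\in\mathbb R^d$, let $h_w$ be the direction of the prior score $w\cdot\Pi S$. It is linear in $w$, and $\nabla h_w(\theta)=Hw$. Let $\mathbb P_w$ be the law of the reports under
$$\theta_w=\theta-Hw/\sqrt M,\qquad g_w=g_0+h_w/\sqrt M.$$
Since $\rho_M\sqrt M\to\infty$, every fixed $w$ is eventually allowed in $\mathcal V_M(\delta)$.

By Lemma 1(ii), the score of this path is $w\cdot\Gamma$, where $\Gamma=\Pi S-HS$ has covariance $Q=H-H^2$. Regard $\Gamma$ as a Borel function on $\mathcal E$, and put
$$\Delta_M=M^{-1/2}\sum_m\Gamma(Y_m-g_0),\qquad e_w(\Delta)=\exp\big(w\cdot\Delta-\tfrac12w^\top Qw\big).$$
Differentiability in quadratic mean has the following consequences [12, Thm. 7.2 and Ch. 6].

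- Under $\mathbb P_0$, the likelihood ratio of $\mathbb P_w$ to $\mathbb P_0$ is $e_w(\Delta_M)+o_P(1)$.
- The laws are contiguous. Thus these ratios are uniformly integrable, and the singular part of $\mathbb P_w$ has vanishing mass.
- Under $\mathbb P_w$, $\Delta_M$ converges in law to $\mathcal N(Qw,Q)$.

*The target.* The statistic $\hat s_M=M^{-1/2}\sum_m\nabla(Y_m-g_0)(\theta)$ is a function of the reports. Under $\mathbb P_w$, Taylor's theorem gives
$$\hat s_M=M^{-1/2}\sum_m\nabla L_m(\theta)+Hw=M^{-1/2}\sum_m\nabla L_m(\theta_w)+o_P(1).$$
Express the CIL density $p$ and an arbitrary blind rule $q$ in the variable $x=\sqrt M(t-\theta)-\hat s_M$. The divergence is unchanged, and $q$ remains a function of the reports. By Lemma 3, under $\mathbb P_w$ the density $p$ converges in total variation, in probability, to the density $\varphi_w$ of $\mathcal N(-Hw,\mathrm{Id})$.

*The limit problem.* Let $w\sim\gamma=\mathcal N(0,\tau^2\mathrm{Id})$. Given $w$, let $\Delta\sim\mathcal N(Qw,Q)$ and $x\sim\varphi_w$ be independent. The conditional density of $x$ given $\Delta$ is
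$$q^*(x|\Delta)=\frac{\int\varphi_w(x)e_w(\Delta)\,d\gamma(w)}{\int e_w(\Delta)\,d\gamma(w)}.$$
It is Gaussian with covariance $\mathrm{Id}+H(Q+\tau^{-2}\mathrm{Id})^{-1}H$. Therefore
$$\mathbb E\log\frac{\varphi_w(x)}{q^*(x|\Delta)}=\frac12\sum_j\log\Big(1+\frac{\lambda_j^2}{\lambda_j-\lambda_j^2+\tau^{-2}}\Big). \tag{11}$$
As $\tau\to\infty$, this tends to $C(\theta)$, also when some $\lambda_j$ equal $0$ or $1$.

*Passing to the limit.* Let $f(x,w,\Delta)$ be $\log(\varphi_w/q^*)$ clipped to $[-a,a]$. It is bounded and continuous. Since $e^f\le\varphi_w/q^*+e^{-a}$, for all $x$ and $\Delta$ we have
$$\int e^{f(x,w,\Delta)}e_w(\Delta)\,d\gamma(w)\le(1+e^{-a})\int e_w(\Delta)\,d\gamma(w). \tag{12}$$
We use the variational inequality
$$\mathrm{KL}(p\|q)\ge\int fp\,dx+1-\int e^fq\,dx$$
with $f=f(\cdot,w,\Delta_M)$. Take the expectation under $\mathbb P_w$ and integrate over the allowed $w$ against $\gamma$. The left side is then at most the worst-case risk of $q$. The first two terms on the right converge to $\mathbb Ef+1$, computed in the limit problem.

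For the last term, fix $r>0$. The expansion of the likelihood ratio gives, uniformly in $q$,
$$\mathbb E_w\Big[1_{\{|\Delta_M|\le r\}}\int e^fq\Big]=\mathbb E_0\Big[1_{\{|\Delta_M|\le r\}}\,e_w(\Delta_M)\int e^fq\Big]+o(1).$$
The error is dominated by $e^a(1+e^{r|w|})$, which is $\gamma$-integrable. Since $q$ does not depend on $w$, Fubini's theorem and (12) bound the $\gamma$-integral by
$$(1+e^{-a})\int\mathbb E_0\big[1_{\{|\Delta_M|\le r\}}e_w(\Delta_M)\big]d\gamma+o(1)\le1+e^{-a}+o(1).$$
The event $|\Delta_M|>r$ contributes at most $e^aP(|\Delta|\ge r)+o(1)$. Letting $r\to\infty$, we obtain
$$\liminf_M\mathcal V_M(\delta)\ge\mathbb Ef-e^{-a}.$$
As $a\to\infty$, the right side tends to (11). Letting $\tau\to\infty$ gives $\liminf_M\mathcal V_M(\delta)\ge C(\theta)$ for every $\delta>0$. ∎

## Appendix E. Proof of Theorem 2

The points $\theta\ne\theta'$ are confusable exactly when, for some $h\in\mathcal E$,
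$$\text{the law of }L\text{ under }P_{\theta'}\text{ equals the law of }L+h\text{ under }P_\theta. \tag{13}$$
Necessarily $h=\mathbb E_{\theta'}L-\mathbb E_\theta L$.

*(a)* Under (13), the pairs $(\theta,g)$ and $(\theta',g-h)$ produce the same law of reports. No estimator is consistent at both.

If there is no confusable pair, then $t\mapsto(\Phi_{\xi_j}(t))_j$ is a continuous injection on the compact set $\Theta$, so its inverse is continuous. The statistics $\hat\Phi_j$ in (9) do not depend on $g$ and converge almost surely to $\Phi_{\xi_j}(\theta)$. Hence a minimizer of $\sum_j2^{-j}|\hat\Phi_j-\Phi_{\xi_j}(t)|$ is consistent.

*(b)* Assume (13). Since $dP_{\theta'}/dP_\theta=e^{[L]}$, the number $[h]$ equals the right side of (6), and it is positive. Put $Z=\lfloor[L]/[h]\rfloor$ and $R=L-Zh$.

Adding $h$ to $L$ increases $Z$ by one and leaves $R$ unchanged. Thus $(Z,R)$ under $P_{\theta'}$ has the law of $(Z+1,R)$ under $P_\theta$. This equality of laws is equivalent to
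$$e^{k[h]+[R]}P_\theta(Z=k\mid R)=P_\theta(Z=k-1\mid R)\quad\text{a.s., for all }k\in\mathbb Z.$$
The solution of this recursion is (5). Conversely, (5) implies the recursion, hence the equality of laws, hence (13).

Given $R$, every integer value of $Z$ has positive probability, so $[L]$ is unbounded on both sides. Finally, by (13),
$$1+\chi^2(P_{\theta'}\|P_\theta)=\mathbb E_{\theta'}e^{[L]}=\mathbb E_\theta e^{[L]+[h]}=e^{[h]}.$$

*(c)* The matrix $B$ is singular exactly when $Z=v\cdot S$ lies in $\mathcal T_\theta$ for some $v$ with $v^\top Iv=1$. Suppose so, and let $h$ be the direction of $Z$. The functional $\xi_0(f)=v\cdot\nabla f(\theta)$ satisfies $\xi_0(L)=Z$ and $\xi_0(h)=\mathbb E_\theta Z^2=1$. By Lemma 1(i), the density of $Z$ given $R=L-Zh$ solves $f'(r)=-rf(r)$. Hence $Z$ is standard normal and independent of $R$.

Conversely, given such a decomposition, Gaussian integration by parts shows that $\beta=Z$ satisfies (3). ∎

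## Appendix F. Proof of Theorem 3

Products of a regular model are regular. Let $\ell_1,\dots,\ell_{n+1}$ be single-sample log-likelihoods, and let $L=\sum_j\ell_j$. Take a prior score $\beta$ of the $n$-sample model, with direction $h$.

By independence, each variable $\beta(L-\ell_j)$ satisfies identity (3) for $L$. Therefore
$$\beta'=\mathbb E_\theta\Big[\frac1n\sum_{j=1}^{n+1}\beta(L-\ell_j)\ \Big|\ L\Big]$$
is a prior score of the $(n+1)$-sample model, with direction $\frac{n+1}nh$.

A U-statistic of order $n$ on $n+1$ samples has variance at most $\frac n{n+1}$ times that of its kernel [18]. Hence $\mathbb E_\theta\beta'^2\le\frac{n+1}n\mathbb E_\theta\beta^2$. By (4), the hidden informations satisfy $H^{(n+1)}\succeq\frac{n+1}nH^{(n)}$.

If $I_1$ is the information in one sample, then
$$C_n=\tfrac12\log\frac{\det I_1}{\det(I_1-H^{(n)}/n)},$$
which is therefore nondecreasing in $n$. ∎

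## Appendix G. Proofs of the corollaries

*Corollary 1.* Let $X$ be the $n\times d$ design and $J=X^\top X/\sigma^2$. The envelope $W$ grows polynomially in $(X,y)$, and $\max_tp(y|X,t)$ is at most a constant times $\exp(-(|y|-c|X|)_+^2/2\sigma^2)$. So (1) holds, and the model is regular. We have
$$L(t)=S\cdot(t-\theta)-\tfrac12(t-\theta)^\top J(t-\theta),\qquad S|J\sim\mathcal N(0,J).$$

For $v=\theta'-\theta\neq0$, the two sides of (6) are $\log\mathbb Ee^{v^\top Jv}$ and $\mathbb E\,v^\top Jv$. They differ by the strict Jensen inequality, so no pair is confusable.

The linear map $(S,J)\mapsto(-S,J)$ preserves the law of $L$. It therefore preserves $\mathcal T_\theta$ and commutes with $\Pi$. Thus $\beta=\Pi(v\cdot S)$ is odd in $S$, for every $v$. It follows that $\mathbb E[\beta J]=0$, so the direction of $\beta$ is linear, say $h(t)=a\cdot t$.

For such a direction, (3) is equivalent to
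$$\mathbb E[\beta e^{i\alpha\cdot S}\mid J]=i\,(\alpha\cdot a)\,e^{-\alpha^\top J\alpha/2}\qquad\text{for all }\alpha .$$
Differentiating at $\alpha=0$ gives $\mathbb E[\beta S|J]=a$. Hence $a$ lies in the range of $J$ almost surely, which forces $a=0$ when $n<d$.

For $n\ge d$, the Cauchy–Schwarz inequality gives $\mathbb E[\beta^2|J]\ge a^\top J^{-1}a$. This variable has the law of $\sigma^2a^\top\Sigma^{-1}a/\chi^2_{n-d+1}$ [19, Thm. 3.2.12]. For $n\le d+1$, its mean is infinite unless $a=0$. So $H=0$ whenever $n\le d+1$.

For $n\ge d+2$, Gaussian integration by parts shows that $a^\top J^{-1}S$ is the prior score with direction $a\cdot t$. By (4),
$$H=(\mathbb EJ^{-1})^{-1}=(n-d-1)\Sigma/\sigma^2.$$
Since $I=n\Sigma/\sigma^2$, the result follows. ∎

*Corollary 2.* A nonzero prior score has direction $h\ne0$. By Lemma 1(i), the conditional laws of $L$ on lines parallel to $h$ would have densities. They would also be supported on countable sets, which is impossible. So $\mathcal T_\theta=\{0\}$ and $C=0$. This covers countable sample spaces.

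In the two regression models, $W$ and the log-likelihood ratios are bounded. The models are thus regular, and Theorem 2(b) excludes confusable pairs. The functions of each form displayed below make up a $\sigma$-compact, hence Borel, subset of $\mathcal E$. Suppose that $L_0\ne L_1$ and $L_s=(1-s)L_0+sL_1$ lie in this set, with $s$ irrational. By analyticity, the relation holds on all of $\mathbb R^d$.

For Student noise with $\nu$ degrees of freedom and unit scale,
$$L(t)=-\tfrac{\nu+1}2\sum_{j\le n}\log\big(\nu+(y_j-x_j\cdot t)^2\big).$$
Along any line in $\mathbb R^d$, the derivative is a rational function that vanishes at infinity. Its poles are simple, with residues in $\frac{\nu+1}2\mathbb Z$. Since $s$ is irrational, $L_0$ and $L_1$ must have the same residues. Then $L_0-L_1$ is constant on every line, a contradiction. Only rational $s$ can occur.

For logistic regression,
$$L(t)=-\sum_{j\le n}\log(1+e^{-z_j\cdot t}),\qquad z_j=y_jx_j,\quad y_j=\pm1 .$$
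Along the $l$-th coordinate axis, the derivative is meromorphic. Each $z_{jl}\neq0$ contributes residue $-1$ at every odd multiple of $i\pi/z_{jl}$. Irrationality again forces $L_0$, $L_1$ and $L_s$ to have the same residues.

These residues determine the multiset $\{|z_{jl}|\}_j$: the pole nearest the origin gives the largest element, whose contribution can then be removed, and so on. This leaves finitely many choices for the vectors $z_j$ of $L_s$, and hence finitely many irrational $s$. In both models the intersection with the line is countable. ∎

*Corollary 3.* Every direction has the form $\mathbb E_\theta[\beta L](t)=t\,\mathbb E_\theta[\beta T]$, so $\mathcal T_\theta$ has dimension at most one. By Lemma 1(i), and by integration by parts for the converse, the direction $h(t)=t$ has a prior score exactly when $\mathcal J<\infty$. That score is $-f'(T)/f(T)$. Equation (4) gives $H=\max_a(2a-a^2\mathcal J)=1/\mathcal J$, and $I=\mathrm{Var}_\theta T$. ∎
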